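# A Short Convergence Proof for MM Estimation of Tree Logit Models

Claude

*Autonomous unpublished manuscript*

We give a short proof of the convergence guarantee of Jagabathula, Rusmevichientong, Venkataraman and Zhao for maximum likelihood estimation of tree logit models. In suitable variables, the negative log-likelihood is a concave function minus a weighted sum of logarithms. One tangent plane and Pinsker's inequality then yield their improvement bound, with the same constant and without computing the gradient of the model. Their difference-of-convex representation follows from the entropy formula for log-sum-exp, provided that the mean utilities are first shifted to be nonnegative. With this shift, we obtain their sublinear rate and convergence of the whole sequence of estimates. An example shows that both conclusions are false without it.

*Key words:* tree logit, majorization-minimization, convergence rate

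## 1. Introduction

The tree logit model of McFadden (1981) describes a customer who selects a product by descending a hierarchy, making a logit choice at each node. Each product has a mean utility, and each nest of products has a dissimilarity parameter. The negative log-likelihood is convex in the utilities (Daganzo and Kusnic 1993), but not in all parameters jointly.

Jagabathula et al. (2022), henceforth JRVZ, proposed an alternating majorization-minimization algorithm, A-MM, for this problem. Their main result is a guarantee in two parts. Each utility update lowers the objective by a dimension-free multiple of the squared $L^1$ norm of the gradient (their Theorem 4.4). Consequently, the algorithm approaches a stationary point at a sublinear rate (their Theorem G.1). The second part also uses a difference-of-convex representation (their Theorem 4.1). We derive these results directly from the definition of the model. All references to JRVZ, including our corrections, concern the manuscript of May 7, 2022; we have not compared it with the journal version.

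### 1.1 Contributions

**A short proof of the improvement bound.** JRVZ reach Theorem 4.4 through derivative formulas (Lemmas B.4, C.1 and C.2), a surrogate built node by node (Lemma E.5 and Theorem 4.8), and a renormalization (Lemma E.3 and Appendix E.3). We replace this chain by the concavity of one function and the monotonicity of one scalar expression. Our Theorem 3.2 is their Theorem 4.4, unchanged.

**A short proof of the convexity structure.** Each node weight is a maximum of linear forms with nonnegative coefficients. In Theorem 3.1, this fact replaces the separate inductions for homogeneity, convexity and monotonicity in their Lemmas B.1–B.3.

**The convergence theorem, with a necessary correction.** Theorems 4.1 and G.1 of JRVZ are false as printed, because utilities can be negative (Example 4.1). The remedy is to subtract the smallest utility before forming the surrogate for the nest parameters. This changes neither the likelihood nor the search direction, and it has no effect when the utilities are already nonnegative. Theorem 3.4 then gives both conclusions of Theorem G.1 with the original constants. Our two appendices supply steps missing from the original argument: a boundary case of the linesearch, and the passage from decreasing objective values to convergent iterates.

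### 1.2 Literature Review

The algorithm, the variables $\delta$, the decomposition $F_1-F_2$, and the use of Pinsker's inequality are due to JRVZ. We know of no other proof of their guarantee. Our tangent plane is their surrogate, obtained in one step. It is an instance of the concave-convex procedure (Yuille and Rangarajan 2003) and extends the argument of Hunter (2004) for the multinomial logit model. Vojnovic et al. (2020) and Qu et al. (2023) study convergence for models without nests. Our variables $x_\ell$ are the preference weights used in assortment optimization (Li et al. 2015).

Entropy representations of nested logit models are well known; see Fosgerau et al. (2017) and Mertikopoulos and Sandholm (2024). For convergence of the iterates, we follow the finite-length argument of Absil et al. (2005). We handle the constraints by an analytic parametrization, a device also used by Schneider and Uschmajew (2015). Recent work on nested logit estimation analyzes different algorithms, based on conic optimization (Pham et al. 2025) and branch-and-bound (Pham and Mai 2026).

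### 1.3 Organization and Notation

Section 2 sets up the problem, Section 3 analyzes the algorithm, and Section 4 gives the counterexample. Inequalities, minima and positive parts $(\cdot)^+$ of vectors are taken coordinatewise. We write $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm.

We use two textbook facts. *Pinsker's inequality* states that positive probability vectors $p,r$ satisfy $\sum_\ell p_\ell\log(p_\ell/r_\ell)\ge\frac12\|p-r\|_1^2$ (Cover and Thomas 2006). The *entropy formula* states that, for $\lambda>0$,

$$
\lambda\log\sum_k e^{w_k/\lambda}=\max_\pi\Big\{\sum_k\pi_kw_k+\lambda\,\mathrm{Ent}(\pi)\Big\}. \tag{1}
$$

Here $\pi$ ranges over probability vectors, $\mathrm{Ent}(\pi)=-\sum_k\pi_k\log\pi_k\ge0$, and the maximum is attained at $\pi_k\propto e^{w_k/\lambda}$ (Boyd and Vandenberghe 2004).

## 2. Overview and Problem Formulation

### 2.1 The Tree Logit Model

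The products $1,\dots,n$, with $n\ge2$, are the leaves of a rooted tree $\mathsf T$. A *nest* is a node that is neither a leaf nor the root. We write $\mathsf{pa}(j)$ for the parent of $j$, and $\mathsf{path}(j)$ for the nodes on the path from the root to $j$, including $j$ but excluding the root. Product $\ell$ has mean utility $\mu_\ell\in\mathbb R$. Nest $j$ has a parameter $0<\lambda_j\le\lambda_{\mathsf{pa}(j)}$, and $\lambda_{\mathsf{root}}=1$.

In transaction $q=1,\dots,Q$, a customer is offered the set $\mathcal S^q$ and chooses $c^q\in\mathcal S^q$. Let $\mathsf T^q$ consist of $\mathcal S^q$ and its ancestors. The weights of its leaves and of its other nodes are, respectively,

$$
W^q_\ell=\mu_\ell,\qquad W^q_j=\lambda_j\log\sum_{k\in\mathsf T^q:\ \mathsf{pa}(k)=j}e^{W^q_k/\lambda_j}.
$$

The customer starts at the root and moves from $j$ to its child $k\in\mathsf T^q$ with probability $e^{(W_k^q-W_j^q)/\lambda_j}$.

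### 2.2 The Parameter Estimation Problem

We minimize the average negative log-likelihood, called $\mathsf{NegLog}$ by JRVZ:

$$
f=\frac1Q\sum_q\sum_{j\in\mathsf{path}(c^q)}\frac{W^q_{\mathsf{pa}(j)}-W^q_j}{\lambda_{\mathsf{pa}(j)}}. \tag{2}
$$

Adding a constant to all utilities adds it to all weights, so $f$ is *shift invariant*. Let $p_\ell$ be the fraction of customers who choose $\ell$. Collecting terms in (2) gives

$$
f=C-\sum_\ell\frac{p_\ell\,\mu_\ell}{\lambda_{\mathsf{pa}(\ell)}},\qquad
C=\frac1Q\sum_q\Big[W^q_{\mathsf{root}}+\sum_{\text{nests }j\in\mathsf{path}(c^q)}\Big(\frac1{\lambda_j}-\frac1{\lambda_{\mathsf{pa}(j)}}\Big)W^q_j\Big]. \tag{3}
$$

All coefficients in $C$ are nonnegative.

We adopt the two standing assumptions of JRVZ.

* **(I1)** The directed graph with edges $c^q\to\ell$, for all $q$ and $\ell\in\mathcal S^q$, is strongly connected on the products. In particular, every $p_\ell$ is positive.
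* **(I2)** Every nest has at least two children in some $\mathsf T^q$.

The numerators in (2) are nonnegative and the denominators are at most one. Telescoping therefore gives $Qf\ge W^q_{\mathsf{root}}-\mu_{c^q}\ge\mu_\ell-\mu_{c^q}$ for $\ell\in\mathcal S^q$. Summing along directed paths to and from product 1, we get

$$
\|\mu\|_\infty\le nQf\qquad\text{whenever }\mu_1=0. \tag{4}
$$

## 3. Analysis of the MM Method

### 3.1 Variable transformation

For each nest, put $\delta_j=\log(\lambda_{\mathsf{pa}(j)}/\lambda_j)$. Then $\lambda_j=e^{-\delta_{[j]}}$, where $\delta_{[j]}=\sum_{k\in\mathsf{path}(j)}\delta_k$. If there are $d$ nests, the linear forms $\delta_{[j]}$ are a basis of the linear forms on $\mathbb R^d$.

The formulas above define a real analytic function $f(\mu,\delta)$ on $\mathbb R^n\times\mathbb R^d$. The feasible set is $\{\mu_1=0,\ \delta\ge0\}$, and $f^*\ge0$ denotes the infimum of $f$ over it. A feasible point $(\mu,\delta)$ is *stationary* if $\nabla_\mu f=0$ and $\langle\nabla_\delta f,\delta'-\delta\rangle\ge0$ for all $\delta'\ge0$.

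Splitting the numerators in (2) gives $f=F_1-F_2$, where

$$
F_1=\frac1Q\sum_q\sum_{j\in\mathsf{path}(c^q)}\frac{W^q_{\mathsf{pa}(j)}}{\lambda_{\mathsf{pa}(j)}},\qquad
F_2=\frac1Q\sum_q\sum_{j\in\mathsf{path}(c^q)}\frac{W^q_j}{\lambda_{\mathsf{pa}(j)}}.
$$

**Theorem 3.1 (Structure of the Objective)**

*(a) For each $\delta\ge0$, the function $f(\cdot,\delta)$ is strictly convex on $\{\mu_1=0\}$.*

*(b) For each $\mu\ge0$, the functions $F_1(\mu,\cdot)$ and $F_2(\mu,\cdot)$ are convex on $\mathbb R^d$, and the Hessian of the first is positive definite. If $\mu>0$, so is the Hessian of the second.*

*Proof:* Applying (1) at every non-leaf node from $j$ downward gives

$$
W^q_j=\max_\pi\Big\{\sum_\ell u_\ell(\pi)\,\mu_\ell+\sum_kv_k(\pi)\,\lambda_k\Big\}. \tag{5}
$$

Here $\pi$ ranges over the random walks down $\mathsf T^q$ from $j$. The coefficient $u_\ell\ge0$ is the probability of ending at $\ell$. The coefficient $v_k\ge0$ is the probability of visiting $k$ times the entropy of the step out of $k$. The model's own walk, whose transition probabilities are positive, attains the maximum.

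(a) By (3) and (5), $f$ is convex in $\mu$. If it were affine on a segment in $\{\mu_1=0\}$, analyticity would make it affine on the whole line, contradicting (4).

(b) By (5), each term of $F_1$ or $F_2$ is a maximum of nonnegative combinations of the functions $1/\lambda_i$ and $\lambda_k/\lambda_i$. These are exponentials of linear forms in $\delta$, which proves convexity.

Now fix the maximizing walks at a point $\bar\delta$. This bounds $F_1$ or $F_2$ from below by a nonnegative combination of exponentials, with equality at $\bar\delta$. The Hessian at $\bar\delta$ dominates that of the lower bound. It is therefore positive definite if the exponents with positive coefficients span all linear forms. For $F_1$, the terms $W^q_{\mathsf{root}}$ supply $e^{-\delta_{[k]}}$ for every nest $k$, by (I2). For $F_2$ with $\mu>0$, the terms with $\mathsf{pa}(j)=k$ supply $e^{\delta_{[k]}}$, and such terms exist because every product is chosen. ∎

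### 3.2 Alternating minimization

Starting from a feasible point, iteration $s=0,1,\dots$ performs two steps.

**Step 1.** With $g^{(s)}=\nabla_\mu f(\mu^{(s)},\delta^{(s)})\in\mathbb R^n$, set

$$
\tilde\mu_\ell=\mu^{(s)}_\ell+\lambda^{(s)}_{\mathsf{pa}(\ell)}\log\frac{p_\ell}{p_\ell+\lambda^{(s)}_{\mathsf{pa}(\ell)}g^{(s)}_\ell},\qquad \mu^{(s+1)}=\tilde\mu-\tilde\mu_1\mathbf 1.
$$

**Step 2.** With $b^{(s)}=\nabla_\delta f(\mu^{(s+1)},\delta^{(s)})$ and $\nu=\mu^{(s+1)}-\big(\min_\ell\mu^{(s+1)}_\ell\big)\mathbf 1$, define

$$
H^{(s)}(\delta)=F_1(\nu,\delta)-F_2(\nu,\delta^{(s)})-\big\langle\nabla_\delta F_2(\nu,\delta^{(s)}),\,\delta-\delta^{(s)}\big\rangle.
$$

Let $\delta^{(s+1)}$ minimize $H^{(s)}$ over the path $\{(\delta^{(s)}-\alpha b^{(s)})^+:\alpha\ge0\}$.

This is A-MM, except that JRVZ take $\nu=\mu^{(s+1)}$. As in their analysis, fix $\delta_{\mathsf{upper}}>0$ and put

$$
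B=[0,\delta_{\mathsf{upper}}]^d,\qquad \lambda_{\mathsf{lower}}=e^{-(h-1)\delta_{\mathsf{upper}}},
$$

where $h$ is the height of $\mathsf T$. If $\delta\in B$, then every $\lambda_j$ is at least $\lambda_{\mathsf{lower}}$.

### 3.3 Improvement from the utility update

**Theorem 3.2 (Improvement Bound)** *If $\delta^{(s)}\in B$, then Step 1 is well defined, and*

$$
f(\mu^{(s)},\delta^{(s)})-f(\mu^{(s+1)},\delta^{(s)})\ \ge\ \frac{\lambda_{\mathsf{lower}}^2}{2}\,\|g^{(s)}\|_1^2 .
$$

*Proof:* Hold $\delta=\delta^{(s)}$ fixed and drop the index $s$. In the variables $x_\ell=e^{\mu_\ell/\lambda_{\mathsf{pa}(\ell)}}$, the quantities $Z^q_j=e^{W^q_j/\lambda_j}$ satisfy

$$
Z^q_j=\sum_{\text{leaves }\ell}x_\ell+\sum_{\text{nests }k}(Z^q_k)^{\lambda_k/\lambda_j},
$$

where both sums run over children of $j$ in $\mathsf T^q$. The exponents lie in $(0,1]$. Hence each $Z^q_j$ is concave in $x>0$, with a positive partial derivative for every offered product below $j$. The same holds for $W_j^q=\lambda_j\log Z_j^q$. By (3),

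$$
f=C(x)-\sum_\ell p_\ell\log x_\ell,\qquad\text{with }C\text{ concave and }\nabla C>0.
$$

Put $a_\ell=x_\ell\,\partial C/\partial x_\ell>0$. The chain rule gives $a_\ell=p_\ell+\lambda_{\mathsf{pa}(\ell)}g_\ell$. Thus Step 1 multiplies $x_\ell$ by $p_\ell/a_\ell$, and then applies a shift that leaves $f$ unchanged. Since $C$ lies below its tangent plane, the multiplication raises $C$ by at most $\sum_\ell(p_\ell-a_\ell)$. So $f$ decreases by at least

$$
\sum_\ell\Big(a_\ell-p_\ell+p_\ell\log\frac{p_\ell}{a_\ell}\Big)=\sum_\ell\phi_\ell(\lambda_{\mathsf{pa}(\ell)}),
\qquad\text{where }\ \phi_\ell(t)=tg_\ell+p_\ell\log\frac{p_\ell}{p_\ell+tg_\ell}.
$$

On $[0,\lambda_{\mathsf{pa}(\ell)}]$ we have $p_\ell+tg_\ell>0$ and $\phi_\ell'(t)=tg_\ell^2/(p_\ell+tg_\ell)\ge0$. We may therefore lower every argument to $\lambda_{\mathsf{lower}}$. Shift invariance gives $\sum_\ell g_\ell=0$, so $p+\lambda_{\mathsf{lower}}\,g$ is a probability vector. By Pinsker's inequality,

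$$
\sum_\ell\phi_\ell(\lambda_{\mathsf{lower}})=\sum_\ell p_\ell\log\frac{p_\ell}{p_\ell+\lambda_{\mathsf{lower}}\,g_\ell}\ \ge\ \frac{\lambda_{\mathsf{lower}}^2}{2}\|g\|_1^2. \qquad∎
$$

### 3.4 Convergence to a stationary point

For Step 2 we need the usual projected gradient estimate. Its proof is in Appendix A, which includes the case where a step of size $1/\gamma$ would leave $B$.

**Lemma 3.3 (Improvement from the Linesearch)** *Let $H$ be continuously differentiable on $\mathbb R^d$, with $\gamma$-Lipschitz gradient on $B$, where $\gamma>0$. Let $\delta\in B$, $b=\nabla H(\delta)$ and $G=\min(\gamma\delta,b)$. If $\delta'$ minimizes $H$ over $\{(\delta-\alpha b)^+:\alpha\ge0\}$ and lies in $B$, then*

$$
2\gamma\big(H(\delta)-H(\delta')\big)\ \ge\ \langle b,G\rangle\ \ge\ \|G\|^2.
$$

**Theorem 3.4 (Sublinear Convergence)** *Suppose that $\delta^{(s)}$ is defined and lies in $B$ for every $s\ge0$. Then the gradients $\nabla H^{(s)}$ have a common Lipschitz constant on $B$. For any such constant $\gamma>0$, put*

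$$
\mathcal G^{(s)}=\gamma\big(\delta^{(s)}-\mathsf{Proj}_B(\delta^{(s)}-b^{(s)}/\gamma)\big),\qquad R=\min(\lambda_{\mathsf{lower}}^2,1/\gamma),
$$

*where $\mathsf{Proj}_B$ is the Euclidean projection. The values $f_s=f(\mu^{(s)},\delta^{(s)})$ are nonincreasing, and*

$$
\min_{0\le t\le s}\Big[\|g^{(t)}\|_1^2+\|\mathcal G^{(t)}\|^2\Big]\ \le\ \frac{2(f_0-f^*)}{R\,(s+1)}. \tag{6}
$$

*Moreover, the sequence $(\mu^{(s)},\delta^{(s)})$ converges to a stationary point.*

*Proof:* Since $\nu\ge0$, the function $F_2(\nu,\cdot)$ is convex. Hence $H^{(s)}\ge f(\nu,\cdot)=f(\mu^{(s+1)},\cdot)$, with equal values and gradients at $\delta^{(s)}$. Neither step therefore increases $f$. By (4), the iterates are bounded, so $\gamma$ exists.

Put $G^{(s)}=\min(\gamma\delta^{(s)},b^{(s)})$. Theorem 3.2 and Lemma 3.3 give

$$
f_s-f_{s+1}\ \ge\ \frac{\lambda_{\mathsf{lower}}^2}2\|g^{(s)}\|_1^2+\frac{\langle b^{(s)},G^{(s)}\rangle}{2\gamma}\ \ge\ \frac R2\Big[\|g^{(s)}\|_1^2+\|G^{(s)}\|^2\Big]. \tag{7}
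$$

We have $G^{(s)}=\gamma\big(\delta^{(s)}-(\delta^{(s)}-b^{(s)}/\gamma)^+\big)$, and truncation at $\delta_{\mathsf{upper}}$ can only shorten this step. Thus $\|\mathcal G^{(s)}\|\le\|G^{(s)}\|$, and summing (7) proves (6). Appendix B deduces the convergence of the iterates from (7). ∎

## 4. Necessity of the Shift

The proof of Theorem 4.1 in JRVZ treats $\mu_\ell e^{\delta_{[j]}}$ as convex in $\delta$, which requires $\mu_\ell\ge0$. The following example shows that the conclusions themselves fail otherwise. It is not used in any proof.

**Example 4.1 (Non-convergence without the Shift)** The root has three children: product 1 and two *upper* nests. Each upper nest has three children: one *poor* product and two *lower* nests. Each lower nest contains two *good* products. Thus each of the six nests has exactly one sibling nest. For an integer $M$ to be chosen later, the data are as follows.

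* *Pairs.* For each good $\ell$, the set $\{1,\ell\}$ yields two sales of $\ell$ and one of product 1. For each poor $\ell$, it yields one sale of $\ell$ and $M$ of product 1.
* *Triples.* For each nest $j$, offer every set made of two good products under different children of $j$ and one good product under the sibling nest. A lower nest has 2 such sets, each offered 80 times. An upper nest has 16, each offered 10 times. Sales are in the ratio $3:3:4$, with the last share going to the product outside $j$.

Both (I1) and (I2) hold. Let $\mu_1=0$, and let $\mu_\ell$ be $\log2$ for good products and $-\log M$ for poor ones. Run the algorithm from $(\mu,0)$, taking $\nu=\mu^{(s+1)}$ as in JRVZ.

*The iteration is one-dimensional.* At every point $(\mu,z\mathbf 1)$ we have $\nabla_\mu f=0$. Indeed, the pairs are fitted exactly. The gradient from the triples has equal coordinates on the good products by symmetry, and these sum to zero by shift invariance. Next, a customer offered a triple for $j$ enters $j$ with probability $2^\theta/(1+2^\theta)$, where $\theta=e^{-\delta_j}$. Hence

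$$
Qf(\mu,\delta)=\text{const}+160\sum_j\varphi(\delta_j),\qquad \varphi(z)=\log\big(1+2^{e^{-z}}\big)-\tfrac35e^{-z}\log2 .
$$

All iterates therefore have the form $(\mu,z_s\mathbf 1)$. The derivative $\varphi'(z)$ has the sign of $z-z^*$, where $z^*=-\log\log_2(3/2)>0$. Among these points, only $z=z^*$ is stationary.

*The surrogate is not convex.* Poor products occur only in pairs, so

$$
QF_i(\mu,z\mathbf 1)=A_i(z)-2e^z\log M+\text{const},\qquad i=1,2,
$$

where $A_i$ collects the transactions without poor products and does not depend on $M$. The terms of $A_1$ are nonnegative, and one of them is $e^{2z}\log2$. Choose $M$ so large that both functions have negative second derivative on an open interval $U$ with $z^*\in U$ and $0\notin U$. Then neither $F_1(\mu,\cdot)$ nor $F_2(\mu,\cdot)$ is convex.

*The iterates are bounded and avoid $U$.* Step 2 minimizes $F_1(\mu,z\mathbf 1)$ minus an affine function of $z$. It searches $[0,z_s]$ if $z_s>z^*$, and $[z_s,\infty)$ if $z_s<z^*$. In the second case, the coefficients of the affine function are bounded uniformly in $z_s\in[0,z^*]$. The term $e^{2z}\log2$ then ensures that minimizers exist and are uniformly bounded.

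If $z_s\notin U$, the search starts in a strict descent direction. So $z_{s+1}$ is either $0$ or an interior minimizer, where the second derivative is nonnegative. In both cases $z_{s+1}\notin U$. Since $z_0=0$, all $z_s$ lie in a compact set $[0,z_{\max}]\setminus U$.

The hypothesis of Theorem G.1 of JRVZ thus holds for any $\delta_{\mathsf{upper}}>z_{\max}$. Yet no limit point is stationary, and $\|\mathcal G^{(s)}\|$ stays bounded away from zero. Both conclusions of that theorem fail. ∎

## 5. Conclusion and Future Research

The guarantee for A-MM rests on two descriptions of the node weights. They are concave in the preference weights, which controls the utility update. They are also maxima of nonnegative linear forms in $(\mu,\lambda)$, which controls the nest update once $\mu\ge0$. Like JRVZ, we assume that the iterates $\delta^{(s)}$ remain bounded. It would be useful to find conditions on the data that guarantee this.

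## Appendix A: Proof of Lemma 3.3

For each $j$, either $G_j=b_j$ or $0\le G_j\le b_j$. Hence $G_j^2\le b_jG_j\le b_j^2$, which gives the second inequality. For the first, the Lipschitz condition gives

$$
H(\delta)-H(\delta-w)\ge\langle b,w\rangle-\tfrac\gamma2\|w\|^2\qquad\text{whenever }\delta-w\in B. \tag{8}
$$

Write $\delta'=(\delta-\alpha b)^+$ and $t=\alpha\gamma$.

**Case 1: $t\ge1$.** Each coordinate is monotone along the search path, so the point $(\delta-b/\gamma)^+=\delta-G/\gamma$ lies in $B$. Its value under $H$ is at least $H(\delta')$. Apply (8) with $w=G/\gamma$ and use $\|G\|^2\le\langle b,G\rangle$.

**Case 2: $t<1$.** Let $w=\delta-\delta'=\min(\delta,\alpha b)$. Call $j$ *stopped* if $b_j>0$ and $\delta'_j=0$, and let $\hat b$ be $b$ with the stopped coordinates set to zero. The path leaves $\delta'$ in the direction $-\hat b$, so optimality gives $\langle\nabla H(\delta'),\hat b\rangle\le0$. Therefore

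$$
\|\hat b\|^2\le\langle b-\nabla H(\delta'),\hat b\rangle\le\gamma\|w\|\,\|\hat b\|,\qquad\text{and so}\qquad\|\hat b\|\le\gamma\|w\|.
$$

For stopped $j$ we have $b_jG_j\le\gamma b_jw_j$. For the others, $w_j=\alpha b_j$ and $b_jG_j\le b_j^2=\gamma b_jw_j+(1-t)b_j^2$. Summing gives

$$
\langle b,G\rangle\le\gamma\langle b,w\rangle+(1-t)\gamma^2\|w\|^2 .
$$

Also $b_jw_j\ge0$ and $w_j^2\le\alpha b_jw_j$, so $(2-t)\gamma^2\|w\|^2\le t(2-t)\gamma\langle b,w\rangle\le\gamma\langle b,w\rangle$. Hence $\langle b,G\rangle\le2\gamma\langle b,w\rangle-\gamma^2\|w\|^2$, and (8) completes the proof. ∎

## Appendix B: Convergence of the Iterates in Theorem 3.4

We use the gradient inequality of Łojasiewicz (1965): if $\Phi$ is real analytic near $\bar y$, then there are $K>0$ and $\theta\in(0,1)$ such that $|\Phi(y)-\Phi(\bar y)|^\theta\le K\|\nabla\Phi(y)\|$ for all $y$ near $\bar y$.

Let $\varepsilon_s=\sqrt{f_s-f_{s+1}}$, which tends to zero. All estimates below are as $s\to\infty$, and we omit the index on $g$, $b$ and $G$. By (7), $\|g\|$ and $\|G\|$ are $O(\varepsilon_s)$, and $\langle b,G\rangle=O(\varepsilon_s^2)$.

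**The steps have length $O(\varepsilon_s)$.** For $\mu$, this follows from the formula in Step 1. For $\delta$, let $w=\delta^{(s)}-\delta^{(s+1)}$. By Theorem 3.1(b) and compactness, the functions $H^{(s)}$ are $m$-strongly convex on $B$ for a common $m>0$. Since Step 2 does not increase $H^{(s)}$,

$$
\tfrac m2\|w\|^2\le\langle b,w\rangle\le\|G\|\,\|w\|+\langle b,G\rangle/\gamma .
$$

The second inequality holds because, for each $j$, either $b_j=G_j$, or $b_j>0$ and $w_j\le\delta_j^{(s)}=G_j/\gamma$. It follows that $\|w\|=O(\varepsilon_s)$.

**The sum of the $\varepsilon_s$ is finite.** Define the analytic function $\Phi(\mu,u)=f\big(\mu,(u_j^2)_j\big)$ and the points $y_s=(\mu^{(s)},\sqrt{\delta^{(s)}})$, so that $\Phi(y_s)=f_s$. Both $b$ and $\delta^{(s)}$ are bounded, and $G_j$ equals $b_j$ or $\gamma\delta^{(s)}_j$. Hence $\delta_j^{(s)}b_j^2=O(b_jG_j)=O(\varepsilon_s^2)$, and

$$
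\frac{\partial\Phi}{\partial u_j}(y_s)=2\sqrt{\delta^{(s)}_j}\,\Big(b_j+O\big(\|\mu^{(s+1)}-\mu^{(s)}\|\big)\Big)=O(\varepsilon_s).
$$

Together with $\nabla_\mu\Phi(y_s)=g$, this gives $\|\nabla\Phi(y_s)\|=O(\varepsilon_s)$.

Let $f_\infty=\lim_s f_s$ and $r_s=f_s-f_\infty$. The limit points of $(y_s)$ form a compact set on which $\Phi=f_\infty$. Cover this set by finitely many neighborhoods on which the gradient inequality holds, and take the largest exponent $\theta$. Then $r_s^\theta\le K'\varepsilon_s$ for some $K'$ and all large $s$. For such $s$, either $\varepsilon_s=0$ or

$$
\varepsilon_s=\frac{r_s-r_{s+1}}{\varepsilon_s}\le K'\,\frac{r_s-r_{s+1}}{r_s^\theta}\le K'\int_{r_{s+1}}^{r_s}r^{-\theta}\,dr .
$$

Since $\theta<1$, we obtain $\sum_s\varepsilon_s<\infty$.

The iterates therefore converge to a feasible point $(\bar\mu,\bar\delta)$. As $g\to0$ and $G\to0$, this point satisfies $\nabla_\mu f=0$ and $\min(\gamma\bar\delta,\nabla_\delta f)=0$. The last equation says that $\nabla_\delta f\ge0$ and $\langle\nabla_\delta f,\bar\delta\rangle=0$, so the point is stationary. ∎
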